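\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\val}{\mathrm{val}}

\title{\LARGE \bf Rewards and Learning for Stochastic Games with Private Observations:\\ A Trichotomy of Linear Temporal Logic Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether Linear Temporal Logic (LTL) objectives can be reduced to discounted rewards in finite turn-based zero-sum stochastic games where both players have private observations. Labels may be hidden, strategies may use unbounded memory, and the value of a game is the satisfaction probability that the controller can guarantee. We settle the question for every LTL formula. For safety and co-safety formulas, the value is a limit of discounted values. For any other formula, we construct a game with one unknown parameter whose value is not within $1/5$ of any Borel function of this parameter. Hence, no limit of discounted values, however nested, and no learning method recovers the value for all parameters. For these formulas, we then show that approximating the value of a known game is $\Sigma^1_1$-complete if the formula has a deterministic B\"uchi automaton, and $\Sigma^1_2$-complete if it does not. Finally, we consider estimators of the value, not necessarily computable, that only have to converge for almost every game under a prior. In the first case they always exist. In the second case their existence is independent of the ZFC axioms, even for one fixed game with a uniformly distributed parameter.
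\end{abstract}

\section{Introduction}

Reinforcement learning (RL) obtains controllers for unknown systems by optimizing a discounted reward~\cite{sutton}. When the task is given in linear temporal logic (LTL), the reward has to be derived from the formula. The basic guarantee asked of it is that the optimal discounted value approaches the optimal satisfaction probability as discounting vanishes. Such rewards are known for Markov decision processes (MDPs)~\cite{hahn19,bozkurt20}. Bozkurt et al.~\cite{source} obtained them for stochastic games, where the environment is an adversary, whenever the formula has a deterministic Rabin automaton (DRA) with one accepting pair. Rewards based on parity automata cover all formulas~\cite{hahn20,bozkurt21}.

These results assume that both players see the state. A robot and its adversary, however, each have their own sensors. Many problems become undecidable under partial observation, but this does not rule out rewards. For example, the optimal reachability probability of a partially observable MDP cannot be approximated by any algorithm~\cite{madani}, and yet it is a limit of discounted values. Several results suggest that a few nested limits could also suffice for LTL. Emptiness of probabilistic B\"uchi automata lies on the second level of the arithmetical hierarchy~\cite{chadha}. Almost-sure winning in B\"uchi games is decidable even with private observations on both sides~\cite{bgg}. Reachability games with such observations are determined, although games with limsup payoffs need not be~\cite{grsvz}. Sound LTL rewards for partially observable MDPs have also been proposed recently~\cite{zhou}. To our knowledge, it has been open whether convergent rewards exist for games with private observations.

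The closest earlier work is by Feige and Shamir~\cite{fs}. They showed that a finite-state verifier that talks privately to two competing provers can simulate a Turing machine, and concluded that the payoff of finite games of incomplete information is undecidable. Their result concerns halting computations, so it is compatible with convergence of discounted values. A chain of alternating private signals is also used in~\cite{gpr} to show that information structures are not totally bounded. Completeness in the analytical hierarchy is known for machines with unbounded storage~\cite{finkel}. Independence of learnability from ZFC was first shown in~\cite{bendavid}, for a problem about finite subsets of the continuum.

In this work, we classify all LTL formulas for finite games with private observations on both sides, possibly hidden labels, and unrestricted strategies (Table~\ref{tab}). We start from the authenticated storage of~\cite{fs}, run it forever, and make it hide both the contents and the timing of the computation. The environment can then answer an infinite sequence of the controller's choices with an infinite sequence of its own, which the controller never sees. This gives two quantifiers over infinite sequences. We first use these games to encode sets from the analytical hierarchy. We then derive the consequences for rewards, complexity and learning. In particular, the one-pair Rabin condition of~\cite{source} lies in the hardest class.

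\begin{table*}[t]
\centering
\caption{The maximin satisfaction probability in finite games with private observations.}
\label{tab}
\begin{tabular}{l|c|c|c}
Formula & Rewards or estimators & Approximation & Estimators converging\\
 & converging in all games & in a known game & in almost all games\\
\hline
Safety or co-safety & exist & computable in the limit & exist\\
Any other recurrence formula & do not exist & $\Sigma^1_1$-complete & exist\\
Not a recurrence formula & do not exist & $\Sigma^1_2$-complete & existence is independent of ZFC
\end{tabular}
\end{table*}

\section{Preliminaries and Problem Statement}

\subsection{Stochastic Games with Private Observations}

We extend the model of~\cite{source} with observations. We also allow an initial distribution, so that the first label can be random like the later ones.

\begin{definition}[Games]
A game is a tuple $\mathcal G=(S,(S_\mu,S_\nu),A,P,\iota,\mathrm{AP},L,O_\mu,O_\nu)$. The finite state set $S$ is partitioned into the states $S_\mu$ of the controller and $S_\nu$ of the environment. The owner of a state $s$ picks an action $a$ from the finite set $A$, and the next state is drawn from $P(s,a,\cdot)$. The initial distribution $\iota$ is rational, and $L:S\to2^{\mathrm{AP}}$ assigns the labels. In state $s$, the controller observes only $O_\mu(s)$ and the environment only $O_\nu(s)$. Both observations reveal the owner of $s$.
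\end{definition}

A \emph{strategy} maps the player's own past observations and actions to a distribution over $A$. We write $\mu$ for control strategies and $\nu$ for environment strategies. Both strategy sets are compact in the product topology. The probability of an event determined by finitely many steps is a polynomial in $P$ and finitely many entries of $\mu$ and $\nu$.

An \emph{arena} is a game with $P$ left unspecified. A \emph{one-parameter game} $\mathcal G(p)$ has fixed rational transition probabilities, except that some states toss a coin of bias $p$ to choose between two successors.

\subsection{LTL and Its Fragments}

An LTL formula $\varphi$ defines a set of infinite words over $2^{\mathrm{AP}}$, which is accepted by a DRA~\cite{baier}. It is a \emph{safety} formula if every word violating it has a prefix all of whose extensions violate it. It is a \emph{co-safety} formula if $\neg\varphi$ is a safety formula. It is a \emph{recurrence} formula if it has a deterministic B\"uchi automaton. Safety and co-safety formulas are recurrence formulas~\cite{mp}.

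A \emph{loop} of a DRA is the set of states on a reachable nonempty closed walk. A loop is accepting if it satisfies the Rabin condition, and rejecting otherwise. By Landweber's theorem~\cite{landweber}, $\varphi$ is a recurrence formula if and only if no accepting loop is contained in a rejecting one. Our lower bounds use formulas only through the following patterns.

\begin{lemma}\label{lem:patterns}
Let $\varphi$ be an LTL formula.
\begin{itemize}
\item[(i)] If $\varphi$ is not a safety formula, there are a finite word $u$, a nonempty finite word $v$ and an ultimately periodic word $w$ such that $uv^\omega\not\models\varphi$ and $uv^nw\models\varphi$ for all $n\ge0$.
\item[(ii)] If $\varphi$ is not a recurrence formula, there are a finite word $u$ and nonempty finite words $v_0,v_1$ such that $uv_{i_1}v_{i_2}\cdots\models\varphi$ if and only if $i_k=1$ for only finitely many $k$.
\end{itemize}
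\end{lemma}

\begin{proof}
For (i), take a word that violates $\varphi$ although each of its prefixes extends to a word satisfying $\varphi$. The states that its run visits infinitely often form a rejecting loop. Let $u$ lead to a state $q$ of this loop, and let $v$ lead from $q$ to $q$ through exactly the loop. Some word is accepted from $q$, and hence so is an ultimately periodic word $w$.

For (ii), take an accepting loop $F_0$ inside a rejecting loop $F_1$. Let $u$ lead to some $q\in F_0$, and let $v_i$ lead from $q$ to $q$ through exactly $F_i$.
\end{proof}

\begin{example}
The formulas $\square\lozenge b$ and $\lozenge b\wedge\square\neg a$ belong to the second row of Table~\ref{tab}. The formula $\lozenge\square d$ and the one-pair Rabin condition $\square\lozenge b\wedge\lozenge\square\neg c$ belong to the third row. So does the planning task $\square\lozenge b\wedge\square\lozenge c\wedge(\lozenge\square d\vee\lozenge\square e)$ of~\cite{source}.
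\end{example}

\subsection{Rewards and Estimators}\label{sec:rl}

A \emph{surrogate} of an arena is its composition with an automaton that does not depend on $P$. The automaton may have countably many states, toss coins, and offer further actions and observations to either player. It assigns bounded rewards, and state-dependent discount factors that are at most some $\gamma<1$. The value of the surrogate is the maximin expected discounted return. This covers the product and $k$-copy games of~\cite{source}.

The value of a surrogate is continuous in $P$. Indeed, the rewards after step $n$ contribute $O(\gamma^n)$. Moreover, changing each $P(s,a,\cdot)$ by at most $\eta$ in total variation changes the law of the first $n$ steps by at most $n\eta$, under all strategies. Therefore, \emph{every limit of surrogate values, and every nested limit of them, is a Borel function of $P$.}

An \emph{estimator} for an arena is a sequence $(\hat v_n)$, where $\hat v_n$ maps the first $n$ independent samples from every $P(s,a,\cdot)$ to a number in $[0,1]$. It may be randomized and need not be computable. The samples reveal the true states, so this covers any model-free or model-based method that interacts with a simulator. Note that $\mathbb E_P[\hat v_n]$ is a polynomial in $P$.

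\subsection{The Analytical Hierarchy}

Let $X=\{0,1\}^\omega$, with the fair-coin measure as Lebesgue measure. We write $x\oplus x'$ for the interleaving of two sequences, and $x_p\in X$ for the binary expansion of a non-dyadic $p\in(0,1)$.

A set $W\subseteq X^d$ is $\Pi^0_2$ if it has the form $\{x:\forall k\,\exists n\ \psi(k,x[{:}n])\}$ with $\psi$ decidable. A formula is \emph{arithmetical} if it quantifies only over integers. A set of integers, sequences or real vectors is $\Sigma^1_1$ if it is defined by a formula $\exists z\,\psi$, and $\Sigma^1_2$ if it is defined by a formula $\exists z\,\forall y\,\psi$. Here $\psi$ is arithmetical, and $z,y$ range over $X$ or, equivalently, over sequences of reals. Subsets of $X$ in these two classes can be effectively written as
\begin{align}
&\{x:\exists z\in X\ (x,z)\in Q\},\label{eq:s1}\\
&\{x:\exists z\in X\ \forall y\in X\ (x,z,y)\notin Q\},\label{eq:s2}
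\end{align}
respectively, with $Q\in\Pi^0_2$~\cite{rogers}. We say \emph{with parameters} if the formula may also mention a fixed element of $X$. We use four classical facts.

\begin{itemize}
\item[(F1)] Some $\Sigma^1_1$ subset of $X$ is not Borel. Every $\Sigma^1_1$ set is measurable for the completion of every Borel probability measure~\cite[27.1, 21.10]{kechris}.
\item[(F2)] Let $Y\subseteq X^2$ be Borel, and suppose that for every $z$ there is a $y$ with $(z,y)\in Y$. For every Borel probability measure $\lambda$ on $X$ and every $\delta>0$, there are a compact $K$ with $\lambda(K)\ge1-\delta$ and a continuous $f:K\to X$ whose graph lies in $Y$. This combines the theorems of Jankov--von Neumann and Lusin~\cite[18.1, 17.12]{kechris}.
\item[(F3)] Some nonempty $\Pi^0_2$ subset of $X$ has no hyperarithmetical element. The hyperarithmetical sequences include the computable ones and are closed under arithmetical definability~\cite[Ch.~16]{rogers}.
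\item[(F4)] There is a $\Sigma^1_2$ formula $x\prec x'$ that, under the axiom of constructibility, well-orders $X$ in order type $\omega_1$~\cite[Ch.~25]{jech}. Under Martin's axiom with $2^{\aleph_0}>\aleph_1$, every $\Sigma^1_2$ set with parameters is Lebesgue measurable~\cite{ms}. If ZFC is consistent, it remains so with either hypothesis added.
\end{itemize}

\subsection{Problem Formulation}

For a fixed arena, the \emph{value} of $\varphi$ is
\begin{align}
\val_\varphi(P)=\sup_\mu\inf_\nu Pr_{\mu,\nu}(\mathcal G\models\varphi).
\end{align}
In a one-parameter game we write $\val_\varphi(p)$. An estimator \emph{converges at $P$} if $\hat v_n\to\val_\varphi(P)$ almost surely when the samples come from $P$.

\begin{problem}\label{prob}
For each LTL formula $\varphi$, determine whether $\val_\varphi$ is a limit of surrogate values on every arena, how hard it is to approximate when $P$ is known, and whether some estimator converges at every $P$, or at almost every $P$.
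\end{problem}

\section{Encoding Analytical Sets in Finite Games}

In this section, we show that the value of a finite game can express any $\Sigma^1_2$ property of one coin bias. We first describe a referee that needs an unbounded queue. We then let the players hold this queue, which makes the referee finite, and finally attach the labels. The outcome is the following theorem.

\begin{theorem}\label{thm:encode}
Let $\varphi$ be an LTL formula, $\varepsilon\in(0,1)$ a rational number and $D\subseteq X$. Suppose that either
\begin{itemize}
\item[(I)] $\varphi$ is neither a safety nor a co-safety formula, $D$ is $\Sigma^1_1$, and $\theta=1/2$; or
\item[(II)] $\varphi$ is not a recurrence formula, $D$ is $\Sigma^1_2$, and $\theta=1$.
\end{itemize}
From $\varphi$, $\varepsilon$ and a formula defining $D$, one can compute a one-parameter game such that, for all non-dyadic $p\in(0,1)$,
\begin{align}
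x_p\in D&\ \Longrightarrow\ \val_\varphi(p)\ge\theta-\varepsilon,\label{eq:yes}\\
x_p\notin D&\ \Longrightarrow\ \val_\varphi(p)\le\varepsilon.\label{eq:no}
\end{align}
The bound in \eqref{eq:yes} is guaranteed by a pure strategy.
\end{theorem}

\subsection{A Referee with a Queue}

Fix a $\Pi^0_2$ set $W\subseteq X^3$ of triples $(a,b,c)$. Let $M$ be a deterministic Turing machine with one tape, infinite to the right, whose cell $n$ holds $(a_n,b_n,c_n)$ on a read-only track. For $k=0,1,\dots$ in turn, $M$ searches for the witness required by the definition of $W$. Each time it finds one, it spends one step in a special state, and we say that it \emph{signals}. Thus,
\begin{align}\label{eq:signal}
M\text{ signals infinitely often}\iff(a,b,c)\in W.
\end{align}

We write the state of $M$ into the scanned cell, so that the next content of a cell depends only on that cell and its neighbors. The head starts at cell $0$, so after $n$ steps it has not passed cell $n$. A referee can therefore run $M$ while its input is being produced. Round $n\ge0$ has three parts.
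\begin{enumerate}
\item The controller picks $a_n$, which is shown to the environment. The environment picks $b_n$ privately. A hidden coin of bias $p$ gives $c_n$.
\item The referee performs step $n$ of $M$. A first-in first-out queue holds cells $0,\dots,n-1$ as they are after $n-1$ steps, with the last one flagged. Using a window of three cells, the referee removes them one by one and appends cells $0,\dots,n$ as they are after $n$ steps. In round $0$, it only appends the initial cell.
\item The referee signals if $M$ does.
\end{enumerate}
Apart from the queue, the referee has finite memory. The order of the queue operations in round $n$ depends only on $n$.

\subsection{Storage Game Construction}

Following the idea of~\cite{fs}, we hand the queue to the players in alternating records, each of which authenticates the next. The tags come from a standard polynomial authentication code in the style of~\cite{wc}. In addition, we split every symbol into two shares, so that neither player learns anything from what it stores.

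Fix a rational $\delta>0$, and identify the queue symbols with elements of a finite field $\mathbb F$ with $|\mathbb F|\ge3/\delta$. For a \emph{key} $\kappa=(\alpha,\beta)\in\mathbb F^2$, let
\begin{align}
h_\kappa(m_1,m_2,m_3)=\beta+m_1\alpha+m_2\alpha^2+m_3\alpha^3 .
\end{align}

\begin{definition}[Storage Game]
In the game $\mathcal H$, the referee draws a uniform key $\kappa_0$ and stores it both as its \emph{write key} and as its \emph{read key}. It then plays the rounds above, with the queue operations implemented as follows.
\begin{itemize}
\item \emph{Appending the $j$-th symbol.} The referee draws shares $e_{2j-1},e_{2j}\in\mathbb F$ uniformly among the pairs whose sum is the symbol. For $i=2j-1$ and then $i=2j$, it draws a fresh uniform key $\kappa_i=(\alpha_i,\beta_i)$ and forms the \emph{record}
\[
r_i=(e_i,\alpha_i,\beta_i,t_i),\quad t_i=h_{\kappa_{i-1}}(e_i,\alpha_i,\beta_i).
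\]
It shows $r_i$ to the controller if $i$ is odd and to the environment if $i$ is even. It keeps $\kappa_i$ as the new write key and forgets the rest of $r_i$.
\item \emph{Removing a symbol.} The referee asks the controller and then the environment for a private \emph{report} $(e',\alpha',\beta',t')\in\mathbb F^4$. A report is accepted if $t'=h_\kappa(e',\alpha',\beta')$ for the current read key $\kappa$, and then $(\alpha',\beta')$ becomes the read key. Otherwise, its sender is \emph{caught}, and the game enters a sink that remembers who was caught. The removed symbol is the sum of the two reported shares, or a default symbol if this sum is not a symbol.
\end{itemize}
Each operation takes a fixed number of steps. The action set is $\mathbb F^4$, and a requested bit is $1$ if the action is nonzero. The players observe only the owner of the current state, their own records and, in the case of the environment, the bits $a_n$.
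\end{definition}

The referee never needs the indices $n$, $i$ or $j$. Hence $\mathcal H$ is a finite one-parameter game, so far without labels.

We compare it with an \emph{ideal game} $\mathcal H^\circ$, in which the referee sends the same records and requests but remembers the true queue and ignores all reports. The timing of $\mathcal H^\circ$ is fixed in advance, and \eqref{eq:signal} holds on all of its plays. A player is \emph{honest} if it reports its records correctly, in the order received, and picks its bits as follows. An honest controller plays a fixed sequence $a$. An honest environment plays $b_n$ as a function of $a_0,\dots,a_n$.

The next lemma says that storage leaks nothing and that cheating almost never succeeds. The error does not grow with time, because only the first false report matters.

\begin{lemma}\label{lem:storage}
Let one player be honest, and let the other, called the suspect, use an arbitrary strategy.
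\begin{itemize}
\item[(i)] If the suspect is the controller and uses $\mu$, then $a$ and $c$ are independent in $\mathcal H^\circ$. The law $\lambda_\mu$ of $a$ depends only on $\mu$ and is computable from $\mu$.
\item[(ii)] The games $\mathcal H$ and $\mathcal H^\circ$ can be coupled so that, with probability at least $1-\delta$, their plays either agree forever or agree until the suspect is caught. This also holds if the signals are shown to both players.
\end{itemize}
\end{lemma}

\begin{proof}
Let $I$ be the set of indices of the suspect's records, so that $i-1\notin I$ for $i\in I$. We may generate each pair of shares by drawing the suspect's share uniformly and computing the other. The play of $\mathcal H^\circ$ is then a function of the following independent variables: the shares $(e_i)_{i\in I}$, all the keys, the sequence $c$, and the suspect's private coins. For $i\in I$,
\[
t_i=\beta_{i-1}+e_i\alpha_{i-1}+\alpha_i\alpha_{i-1}^2+\beta_i\alpha_{i-1}^3 .
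\]
The variable $\beta_{i-1}$ is uniform, and this is its only occurrence in the suspect's records. Hence the records $(r_i)_{i\in I}$ are independent and uniform on $\mathbb F^4$. They are also jointly independent of $(\alpha_{i-1})_{i\in I}$, $c$ and the private coins.

The timing of $\mathcal H^\circ$ is fixed, and the honest player does not use its records to pick its bits. By induction on time, everything that the suspect observes and does in $\mathcal H^\circ$ is a function of its records and private coins. If the signals are shown, it is a function of these and $c$, since the signals are determined by the bits produced so far.

This proves (i): $\lambda_\mu$ is the law of the bits that $\mu$ produces when it receives independent uniform records. The probability of each prefix is a polynomial, with rational coefficients, in finitely many entries of $\mu$.

For (ii), run both games with the same random variables. True reports are accepted and keep the read key correct, so the plays agree up to the first false report, which can only come from the suspect. Condition on the suspect's records, its private coins and $c$. This determines whether there is a false report in $\mathcal H^\circ$. If so, it also determines the index $i$ of the first one and its content $(e',\alpha',\beta',t')\ne r_i$, while $\alpha_{i-1}$ remains uniform. In $\mathcal H$, this report is accepted only if $\alpha_{i-1}$ is a root of
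\[
(e'-e_i)\xi+(\alpha'-\alpha_i)\xi^2+(\beta'-\beta_i)\xi^3-(t'-t_i).
\]
This polynomial in $\xi$ is nonzero, so it has at most three roots. The report is thus accepted with probability at most $3/|\mathbb F|\le\delta$.
\end{proof}

\subsection{From Signals to LTL Objectives}

Before proving Theorem~\ref{thm:encode}, we define two partial computable maps from $X$ to $X$.

The first map, $\hat x$, reads $x_p$ from the coin. For $k\ge1$, let $J_k$ be the closed interval of radius $2^{-k}$ around the mean of the first $\lceil8^k/\delta\rceil$ bits of $c$. To compute digit $j$ of $\hat x(c)$, find the first $k$ such that $J_k$ lies in an open interval $(l2^{-j},(l+1)2^{-j})$ with $l$ an integer, and output $l\bmod2$. By Chebyshev's inequality, $p\notin J_k$ with probability at most $\delta2^{-k}$. If $p$ is non-dyadic and lies in every $J_k$, then every search ends with the correct digit. Hence,
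\begin{align}\label{eq:decode}
Pr\big(\hat x(c)=x_p\big)\ge1-\delta .
\end{align}

The second map, $\hat y$, lets the environment wait. It splits $b$ into consecutive pairs, drops the pairs that start with $0$, and outputs the second bit of every other pair.

Each map is \emph{defined} at an input if it outputs infinitely many bits, which is a $\Pi^0_2$ condition. Preimages of $\Pi^0_2$ sets under these maps are therefore $\Pi^0_2$.

\begin{proof}[Proof of Theorem~\ref{thm:encode}]
Let $\delta=\varepsilon/3$. In both cases, we compose $\mathcal H$ with a finite \emph{label generator}, which emits one label per step and is observed by neither player. All steps of the construction are effective.

\medskip\noindent\textbf{Case I)}: Write $D$ as in \eqref{eq:s1}. Let $W$ consist of the triples for which $\hat x(c)$ is defined and $(\hat x(c),a)\in Q$, and choose $M$ so that it ignores $b$.

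We use $b$ as a private stopping time, like those in the examples of~\cite{grsvz}. A \emph{challenge} occurs when the environment first plays $b_n=1$, and it is \emph{answered} by any later signal. If the environment is caught, the sink signals forever. If the controller is caught, a challenge occurs unless there has been one already, and there are no more signals.

Take $u,v,w$ from Lemma~\ref{lem:patterns}(i) for $\varphi$, and $u',v',w'$ for $\neg\varphi$. The generator starts in one of two modes, each with probability $1/2$.
\begin{itemize}
\item In the first mode, it emits $u$, repeats $v$ until the challenge has been answered, and then emits $w$. So $\varphi$ holds exactly when there is an answered challenge.
\item In the second mode, it emits $u'$, repeats $v'$ until the challenge has occurred, and then emits $w'$. So $\varphi$ holds exactly when there is no challenge.
\end{itemize}
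The mode is independent of the rest of the play, and thus
\begin{align}\label{eq:half}
Pr_{\mu,\nu}(\mathcal G\models\varphi)=\tfrac12Pr_{\mu,\nu}(\text{no unanswered challenge}).
\end{align}

Suppose that $x_p\in D$, with witness $z$. Let the controller be honest with $a=z$, and let $\nu$ be arbitrary. By \eqref{eq:decode} and Lemma~\ref{lem:storage}(ii), with probability at least $1-2\delta$ either the environment is caught, or the play agrees forever with an ideal play on which $(a,b,c)\in W$. In both events there are infinitely many signals. So \eqref{eq:half} is at least $1/2-\delta$.

Suppose that $x_p\notin D$, and fix any $\mu$. Since $M$ ignores $b$, Lemma~\ref{lem:storage}(i) shows that the law of the signals in $\mathcal H^\circ$ is the same for all honest environments. By \eqref{eq:decode},
\begin{align}\label{eq:few}
Pr(\mathcal H^\circ\text{ signals infinitely often})\le\delta .
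\end{align}
Hence there is an $n$ such that $\mathcal H^\circ$ signals in round $n$ or later with probability at most $2\delta$. Let the environment be honest and challenge in round $n$. With probability at least $1-3\delta$, the ideal play has no such signal, and the real play agrees with it forever or until the controller is caught. In each case there is an unanswered challenge. So \eqref{eq:half} is at most $3\delta/2\le\varepsilon$.

\medskip\noindent\textbf{Case II)}: Write $D$ as in \eqref{eq:s2}. Let $W$ consist of the triples for which $\hat x(c)$ and $\hat y(b)$ are defined and
\[
(\hat x(c),a,\hat y(b))\in Q .
\]
If the controller is caught, the sink signals forever. If the environment is caught, there are no more signals.

Take $u,v_0,v_1$ from Lemma~\ref{lem:patterns}(ii). The generator emits $uv_0$ and then further blocks $v_0$ or $v_1$. It chooses $v_1$ exactly when there has been a signal since the previous block began. Thus, $\varphi$ holds if and only if there are finitely many signals.

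Suppose that $x_p\in D$, with witness $z$. Let the controller be honest with $a=z$, and let $\nu$ be arbitrary. If $\hat x(c)=x_p$, then $(a,b,c)\notin W$ for every $b$. By \eqref{eq:decode} and Lemma~\ref{lem:storage}(ii), with probability at least $1-2\delta$ either the environment is caught, or the play agrees forever with an ideal play that has finitely many signals. In both events $\varphi$ holds.

Suppose that $x_p\notin D$, and fix any $\mu$. For every $z$ there is now a $y$ with $(x_p,z,y)\in Q$. The difficulty is that $a$ may be random and that $y$ may depend on all of $a$, whereas the environment only ever sees a prefix. By Lemma~\ref{lem:storage}(i), however, the law $\lambda_\mu$ of $a$ in $\mathcal H^\circ$ is fixed before we choose an honest environment. By (F2), there are a compact $K$ with $\lambda_\mu(K)\ge1-\delta$ and a continuous $f:K\to X$ such that
\[
(x_p,z,f(z))\in Q\quad\text{for all }z\in K .
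\]
Since $f$ is uniformly continuous, there are even integers $\ell_0<\ell_1<\cdots$ such that, for $z\in K$, the first $\ell_j$ bits of $z$ determine bit $j$ of $f(z)$.

Let the environment be honest and pick its bits as follows. In round $\ell_j$ it plays $1$. In round $\ell_j+1$ it plays bit $j$ of $f(z)$, for any $z\in K$ that shares its first $\ell_j$ bits with $a$, or $0$ if there is no such $z$. In all other rounds it plays $0$. Then $\hat y(b)=f(a)$ whenever $a\in K$.

With probability at least $1-3\delta$, the ideal play has $a\in K$ and $\hat x(c)=x_p$, and the real play agrees with it forever or until the controller is caught. In each case there are infinitely many signals. So $\varphi$ holds with probability at most $3\delta=\varepsilon$.
\end{proof}

For the B\"uchi formula $\square\lozenge g$, the labels need not be hidden. In Case~I, drop the challenge and the generator, label the signals by $g$, and show them to both players. By \eqref{eq:decode} and Lemma~\ref{lem:storage}(ii), an honest controller guarantees $1-2\delta$ if $x_p\in D$. If $x_p\notin D$, one honest environment holds every controller to $2\delta$. So the encoding of $\Sigma^1_1$ sets does not rely on a gap between the maximin and minimax probabilities either.

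\section{Rewards, Complexity and Learning}

We now answer the three parts of Problem~\ref{prob}. We will use a standard consequence of compactness: if continuous functions $f_k$ on a compact space increase pointwise to a bounded function $f$, then
\begin{align}\label{eq:dini}
\lim_k\min f_k=\inf f .
\end{align}
Indeed, for $r<\inf f$ the open sets $\{f_k>r\}$ increase and cover the space, so one of them covers it.

\subsection{Reduction to Discounted Rewards}

\begin{theorem}\label{thm:rewards}
For an LTL formula $\varphi$, the following are equivalent.
\begin{itemize}
\item[(a)] $\varphi$ is a safety or a co-safety formula.
\item[(b)] On every arena, $\val_\varphi$ is a pointwise limit of surrogate values.
\item[(c)] On every arena, some estimator converges at every $P$.
\item[(d)] On every arena, some Borel function of $P$ is everywhere within $1/5$ of $\val_\varphi$.
\end{itemize}
If (a) fails, then (d) fails already in a one-parameter game with $p\in(1/4,1/2)$.
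\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b): This is a familiar compactness argument (cf.~\cite[Thm.~3]{grsvz}). For co-safety $\varphi$, let $T$ be the first step at which all extensions of the labels so far satisfy $\varphi$. Pay $1-\gamma$ at every step from $T$ on, and discount by $\gamma$. The return $\gamma^T$ increases to the indicator of $\varphi$ as $\gamma\to1^-$, and its expectation $g_\gamma(\mu,\nu)$ is continuous. Applying \eqref{eq:dini} in $\nu$ gives
\[
\val_\varphi=\sup_\mu\sup_\gamma\min_\nu g_\gamma=\lim_{\gamma\to1^-}v^\gamma,
\]
where $v^\gamma=\max_\mu\min_\nu g_\gamma$.

For safety $\varphi$, let $T$ be the first step at which all extensions violate $\varphi$, and pay $1-\gamma$ at every step before $T$. The return $1-\gamma^T$ decreases to the indicator of $\varphi$, so $\val_\varphi=\sup_\mu\inf_\gamma\min_\nu g_\gamma$. Applying \eqref{eq:dini} to the continuous functions $\mu\mapsto-\min_\nu g_\gamma$ again gives $\val_\varphi=\lim v^\gamma$.

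(a)$\Rightarrow$(c): Changing $P$ by $\eta$ in total variation changes $v^\gamma$ by at most $\sum_t(1-\gamma)\gamma^tt\eta\le\eta/(1-\gamma)$. The empirical transition function $\hat P_n$ has error $O(\sqrt{\log n/n})$ almost surely. So $\hat v_n=v^{\gamma_n}(\hat P_n)$ converges for $\gamma_n=1-n^{-1/3}$.

(b)$\Rightarrow$(d) and (c)$\Rightarrow$(d): In both cases $\val_\varphi$ is a pointwise limit of continuous functions, namely of the surrogate values or of $\mathbb E_P[\hat v_n]$.

(d)$\Rightarrow$(a): Suppose that (a) fails. By (F1), take a non-Borel $\Sigma^1_1$ set, and let $D$ consist of its elements prefixed by $01$. Apply Theorem~\ref{thm:encode}(I) with $\varepsilon=1/25$. Suppose that a Borel function $g$ is within $1/5$ of $\val_\varphi$ on $(1/4,1/2)$. For non-dyadic $p$ in this interval, $g(p)\ge0.26$ if $x_p\in D$, and $g(p)\le0.24$ otherwise. Then $D$ differs from a Borel set by a countable set, a contradiction.
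\end{proof}

By Section~\ref{sec:rl}, the failure of (d) also excludes surrogates with any number of discount factors, sent to $1$ in any order. In the game of Theorem~\ref{thm:rewards}, the topology and a lower bound on the nonzero probabilities are both known. Side information of this kind supports finite-sample guarantees under full observation~\cite{wen,ashok}, but here it does not even give convergence.

\subsection{Complexity of Known Games}

\begin{theorem}\label{thm:complexity}
Let $\varphi$ be neither a safety nor a co-safety formula. The set of games with rational probabilities and value above $1/4$ is $\Sigma^1_1$-complete if $\varphi$ is a recurrence formula, and $\Sigma^1_2$-complete otherwise. For every rational $\varepsilon\in(0,1/4)$, hardness holds under the promise that the value is at most $\varepsilon$ or at least $\theta-\varepsilon$, where $\theta=1/2$ in the first case and $\theta=1$ in the second.
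\end{theorem}

We first prove the upper bounds, for real probabilities as well.

\begin{lemma}\label{lem:upper}
For rational $r$, the set $\{P:\val_\varphi(P)>r\}$ is $\Sigma^1_2$. It is $\Sigma^1_1$ if $\varphi$ is a recurrence formula. Both statements hold uniformly in the arena.
\end{lemma}

\begin{proof}
Let $f_{m,n}(P,\mu,\nu)$ be the probability that the set of DRA states visited between steps $m$ and $n$ satisfies the Rabin condition. This is an explicit polynomial. By bounded convergence, the satisfaction probability equals $\lim_m\lim_nf_{m,n}$, so it is arithmetically definable from $(P,\mu,\nu)$. Now $\val_\varphi(P)>r$ means that there are $\mu$ and a rational $r'>r$ such that this probability is at least $r'$ for all $\nu$. This is a $\Sigma^1_2$ condition.

For a recurrence formula, let $f_{m,n}$ instead be the probability that its deterministic B\"uchi automaton visits an accepting state between steps $m$ and $n$. The satisfaction probability is $\inf_m\sup_nf_{m,n}$, and $f_{m,n}$ increases with $n$. By \eqref{eq:dini},
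\[
\inf_\nu Pr_{\mu,\nu}(\mathcal G\models\varphi)=\inf_m\sup_n\min_\nu f_{m,n}.
\]
The minimum can be taken over the finitely many pure strategies for the first $n$ steps. Hence the right side is arithmetically definable from $(P,\mu)$, and only the quantifier over $\mu$ remains.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Membership follows from Lemma~\ref{lem:upper}. For hardness, let $E$ be a set of integers in the relevant class. For an integer $k$, the set $D_k=\{x\in X:k\in E\}$ is $X$ or $\varnothing$, and a formula of the same class defining it can be computed from $k$. Apply Theorem~\ref{thm:encode} to $D_k$ and set $p=1/3$.
\end{proof}

Under full observation, pure finite-memory controllers are optimal. With private observations, good controllers may exist although none of them can be described by a program.

\begin{corollary}
Let $\varphi$ be neither a safety nor a co-safety formula, and let $\varepsilon>0$. There is a game with rational probabilities and value at least $1/2-\varepsilon$ in which no hyperarithmetical control strategy, pure or randomized, guarantees more than $\varepsilon$.
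\end{corollary}

\begin{proof}
We may assume that $\varepsilon<1$ is rational. Let $Z$ be the set from (F3), and write $Z=\bigcap_{k\ge0}U_k$ with uniformly effectively open sets $U_k$. Use Case~I of Theorem~\ref{thm:encode} with $Q=X\times Z$ and $p=1/3$. Since $Z\ne\varnothing$, the value is at least $1/2-\varepsilon$.

Let $\mu$ be hyperarithmetical, and suppose that $\lambda_\mu(Z)>\eta$ for a rational $\eta>0$. By Lemma~\ref{lem:storage}(i), we can choose clopen sets $C_k\subseteq U_k$ with $\lambda_\mu(U_k\setminus C_k)<\eta2^{-k-1}$, arithmetically in $\mu$. Their intersection is a nonempty closed subset of $Z$. Its lexicographically least element is arithmetical in $\mu$, which contradicts (F3). So $\lambda_\mu(Z)=0$, and \eqref{eq:few} holds. The argument after \eqref{eq:few} gives an environment that holds $\mu$ to $\varepsilon$.
\end{proof}

\subsection{Learning in Almost All Games}

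One could hope that Theorem~\ref{thm:rewards} concerns only exceptional transition functions. Call $\varphi$ \emph{almost everywhere learnable} if, for every arena and every Borel probability measure $\pi$ on its transition functions, some estimator converges at $\pi$-almost every $P$. The estimator may depend on $\pi$.

\begin{theorem}\label{thm:zfc}
Let $\varphi$ be an LTL formula.
\begin{itemize}
\item[(i)] If $\varphi$ is a recurrence formula, it is almost everywhere learnable.
\item[(ii)] Otherwise, $\varphi$ is almost everywhere learnable if and only if every $\Sigma^1_2$ subset of $X$ with parameters is Lebesgue measurable.
\item[(iii)] If $\varphi$ is not a recurrence formula, one can compute a one-parameter game for which the statement ``some estimator converges at Lebesgue-almost every $p$'' can be neither proved nor refuted in ZFC, provided that ZFC is consistent.
\end{itemize}
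\end{theorem}

The link to measurability is Doob's consistency argument~\cite{doob}.

\begin{lemma}\label{lem:doob}
Some estimator converges at $\pi$-almost every $P$ if and only if $\val_\varphi$ is measurable for the completion of $\pi$.
\end{lemma}

\begin{proof}
If such an estimator exists, then $\val_\varphi$ is almost everywhere the limit of the polynomials $\mathbb E_P[\hat v_n]$.

Conversely, let $g$ be a $[0,1]$-valued Borel function that equals $\val_\varphi$ almost everywhere. Draw $P$ from $\pi$ and the samples from $P$. Let $\hat v_n$ be the conditional expectation of $g(P)$ given the first $n$ samples of every state-action pair. By the law of large numbers, $P$ is almost surely a function of all the samples. Martingale convergence thus gives $\hat v_n\to g(P)$ almost surely. By Fubini's theorem, the estimator converges at almost every $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zfc}]
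Part (i) follows from Lemma~\ref{lem:upper}, (F1) and Lemma~\ref{lem:doob}.

For (ii), first assume that all $\Sigma^1_2$ sets with parameters are Lebesgue measurable. Every $\pi$ is the sum of a discrete part and an atomless part. The atomless part, if nonzero, is Borel isomorphic to a multiple of Lebesgue measure~\cite[17.41]{kechris}, and Borel isomorphisms preserve the class $\Sigma^1_2$ with parameters. So the sets in Lemma~\ref{lem:upper} are $\pi$-measurable, and Lemma~\ref{lem:doob} applies.

Conversely, assume that $\varphi$ is almost everywhere learnable. Any $\Sigma^1_2$ set $B\subseteq X$ with parameters can be written as $\{y:x_0\oplus y\in D\}$, with $x_0\in X$ and $D\in\Sigma^1_2$. Apply Theorem~\ref{thm:encode}(II) to $D$ with $\varepsilon=1/4$. Let $p(y)$ be the number with binary expansion $x_0\oplus y$, and let $\pi$ be the law of $p(y)$ for uniform $y$. By Lemma~\ref{lem:doob}, $\val_\varphi$ is $\pi$-measurable. Hence $\{y:\val_\varphi(p(y))>1/2\}$ is Lebesgue measurable. This set differs from $B$ only at the countably many $y$ for which $p(y)$ is dyadic.

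For (iii), apply Theorem~\ref{thm:encode}(II) with $\varepsilon=1/4$ to
\[
D=\{x\oplus x':x\prec x'\},
\]
where $\prec$ is the formula from (F4). The game is computed from this formula, and Theorem~\ref{thm:encode} is a theorem of ZFC. So the same game serves under both hypotheses in (F4).

Under the axiom of constructibility, every $x'$ has countably many predecessors, and every $x$ precedes all but countably many sequences. If $D$ were measurable, Fubini's theorem would give it measure both $0$ and $1$. So $\{p:\val_\varphi(p)>1/2\}$ is not Lebesgue measurable, and by Lemma~\ref{lem:doob} no estimator converges almost everywhere. Under Martin's axiom with $2^{\aleph_0}>\aleph_1$, such an estimator exists by (F4) and (ii).
\end{proof}

\section{Conclusions}

We determined which LTL objectives can be reduced to discounted rewards in finite stochastic games with private observations. The reduction exists exactly for safety and co-safety formulas. For the other recurrence formulas, approximating the value is $\Sigma^1_1$-complete, and the value can be estimated in almost all games but not in all. For the remaining formulas, the problem is $\Sigma^1_2$-complete, and ZFC does not decide whether the value can be estimated in almost all games. Our lower bounds use private observations on both sides and controllers with unbounded memory, and the $\Sigma^1_2$ bound also uses hidden labels. They do not cover games in which one player sees everything that the other sees, or restricted classes of controllers. A convergence guarantee for full LTL has to restrict the games or the controllers in some way.

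\end{document}
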